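\documentclass[letterpaper,journal,final]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\bu}{\mathbf{u}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{Multi-Step Nonlinearity Cancellation from Data\\ for Generic Polynomial Systems of Odd Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The data-driven design of De Persis, Rotulo and Tesi is global if the nonlinearity can be cancelled in one step, and local otherwise. We remove this restriction for almost every discrete-time plant with $n$ states and $m<n$ inputs, when the dictionary is polynomial of odd degree $p\ge3$ and contains all monomials of that degree. The data matrix is assumed to have full row rank. From noise-free data we obtain a globally stabilizing static feedback. For a small noise level $\delta$ and well-conditioned data, we certify a ball of radius of order $\delta^{-1/(p^\nu-1)}$, where $\nu=\lceil n/m\rceil$. If the noise can act on every state and its bound has some slack, this order is optimal among all bounded sets that are invariant for every plant consistent with the data. The radius certified by a convex invariant set stays bounded even without noise. The new feedback may be discontinuous, and its evaluation is not a convex problem.
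\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{D}{esigning} a controller from measurements is attractive when the form of a plant is known and its coefficients are not. For a nonlinear plant, the value of such a design depends on the set of initial states from which it is guaranteed to work. This paper studies how large that set can be made, and how it shrinks when the measurements are noisy.

{\it Related literature.} For linear plants, stabilizing gains can be computed from data by semidefinite programs (SDPs) \cite{formulas,slemma}. De Persis, Rotulo and Tesi \cite{DRT} extended this approach to plants $x^+=AZ(x)+Bu$ with a known dictionary $Z$. Their controller is globally stabilizing if the data are noise-free and all nonlinear terms enter through the range of $B$ \cite[Thms.~1, 2]{DRT}. Otherwise the guarantee is local, and comes with an ellipsoidal estimate of the region of attraction (ROA) \cite[Thms.~4, 6, 7]{DRT}. They also treat plants with a known output of relative degree $n$. Maximizing the ROA and using nonquadratic Lyapunov functions are left there as open problems.

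Related designs are surveyed in \cite{survey}, and \cite{meta} places the parametrization of \cite{DRT} in a general framework. In continuous time, global results follow from the feasibility of a sum-of-squares program \cite{poly} or of a contraction condition \cite{contraction}, and linearizing coordinates can be learned when they exist \cite{FL}. In discrete time, the min-max predictive controller of \cite{mpc} assumes a quadratic constraint on the nonlinearity, while \cite{neural} verifies the ROA of a neural controller after training. These works do not show that a typical plant can be globally stabilized, nor do they determine the best ROA at a given noise level. Sharp limits on admissible growth rates are known in adaptive control \cite{guo97,LXG,liu26}; they concern global stabilizability of scalar plants.

We draw on several model-based ideas. Jurdjevic and Kupka \cite{JK} showed that odd degree leads to global controllability in continuous time. Ne\v si\'c and Mareels \cite{NM,nesic} studied deadbeat controllability of discrete-time polynomial systems, including classes of odd systems. Homogeneous approximation at infinity is developed in \cite{APA}. The construction of a feedback from worst-case reachability problems, with a local law near the origin, goes back to \cite{BR,MM}, and we claim no novelty for it.

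{\it Contribution.} We cancel the nonlinearity over $\nu=\lceil n/m\rceil$ steps. Consider a polynomial dictionary of odd degree $p\ge3$ that contains all monomials of degree $p$, let $m<n$, and let the data matrix have full row rank. In this setting the plants covered by \cite[Thm.~1]{DRT} form a null set. We prove the following for \emph{almost every} plant.
\begin{enumerate}
\item Noise-free data yield a globally stabilizing static feedback (Theorems~\ref{thm:exact} and \ref{thm:generic}).
\item At a small uncertainty level $\eta$, the feedback has a bounded robustly invariant set that lies in the ROA and contains a ball of radius $c\,\eta^{-1/(p^\nu-1)}$ (Theorem~\ref{thm:noise}).
\item If the uncertainty affects all coefficients, no feedback and no bounded common invariant set give a better exponent (Theorem~\ref{thm:converse}).
\item Bounded convex invariant sets, such as the ellipsoids of \cite{DRT}, only contain balls of bounded radius, whatever the feedback (Proposition~\ref{prop:convex}).
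\end{enumerate}
To our knowledge, the generic statement in discrete time and the exponent are new. The feedback can be chosen equal to that of \cite{DRT} on an invariant ellipsoid certified there. Outside this ellipsoid it requires the solution of a nonconvex problem.

{\it Outline.} Section~\ref{sec:framework} describes the plant and the data. Section~\ref{sec:exact} treats noise-free data, and Section~\ref{sec:noise} adds disturbances. Section~\ref{sec:limits} proves the converse results. Section~\ref{sec:disc} discusses the assumptions and the computations. Three proofs are deferred to the Appendix.

{\it Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $\B(r)$ for the closed ball of radius $r$ about the origin. The Jacobian of a map $g$ is $\partial g$. Unless stated otherwise, $c,c_1,c_2,\ldots$ are positive constants that depend only on $A$, $B$ and the dictionary. The value of $c$ may change between occurrences.

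\section{Framework}\label{sec:framework}

The plant is
\begin{equation}\label{eq:plant}
x^+=AZ(x)+Bu+Ed,\qquad Z(x)=\begin{bmatrix}x\\ Q(x)\end{bmatrix},
\end{equation}
with $x\in\R^n$, $u\in\R^m$ and $1\le m<n$. The matrix $E$ and the dictionary $Z$ are known. The disturbance $d$ and the matrix $\Theta:=[B\;\;A]$ are unknown. We denote by $\overline A$ the first $n$ columns of $A$.

\begin{assumption}\label{ass:Z}
The vector $Q$ consists of two blocks. The block $Q_p$ lists all monomials of an odd degree $p\ge3$. The block $Q_{\rm low}$ is continuously differentiable, vanishes at the origin together with its Jacobian, and satisfies $\|\partial Q_{\rm low}(x)\|=o(|x|^{p-1})$ as $|x|\to\infty$. \quad$\Box$
\end{assumption}

The cubic dictionary of \cite[Examples 2--4]{DRT} is of this type. Terms such as $\sin x_1-x_1$ are also allowed, except in Section~\ref{sec:limits}, where $Z$ must be polynomial.

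An experiment of length $T$ gives matrices $U_0$, $Z_0$ and $X_1$ with columns $u(t)$, $Z(x(t))$ and $x(t+1)$, $t=0,\ldots,T-1$. They satisfy
\begin{equation}
X_1=\Theta H+ED_0,\qquad H:=\begin{bmatrix}U_0\\ Z_0\end{bmatrix},
\end{equation}
where $D_0$ contains the unmeasured disturbance samples.

\begin{assumption}\label{ass:data}
The matrix $H$ has full row rank, and $D_0D_0^\top\preceq\Delta\Delta^\top$ for a known $\Delta$. In closed loop, $|d|\le\delta$ for a known $\delta\ge0$. \quad$\Box$
\end{assumption}

The noise model is that of \cite[Sec.~VI]{DRT}, and the rank condition is that of \cite[Thms.~2, 5]{DRT}. The set of plants consistent with the data is
\begin{equation*}
\mathcal C:=\{\Theta':\ X_1=\Theta'H+ED\ \text{ for some }D,\ DD^\top\preceq\Delta\Delta^\top\}.
\end{equation*}
It is compact and contains $\Theta$. Define
\begin{equation}\label{eq:eta}
\varepsilon:=\frac{2\|E\Delta\|}{\sigma_{\min}(H)},\qquad \eta:=\varepsilon+\|E\|\delta .
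\end{equation}
Every element of $\mathcal C$ lies within $\varepsilon/2$ of $\hat\Theta:=X_1H^\dagger$, and hence within $\varepsilon$ of $\Theta$. We call $\eta$ the \emph{uncertainty level}. The possible successors of $x$ under the input $u$ form the set
\begin{equation*}
\mathcal F(x,u):=\left\{\Theta'\begin{bmatrix}u\\ Z(x)\end{bmatrix}+Ed:\ \Theta'\in\mathcal C,\ |d|\le\delta\right\},
\end{equation*}
which is determined by the data.

\begin{definition}\label{def:local}
A set $\mathcal S$ is \emph{robustly invariant} under a feedback $\alpha$ if $\mathcal F(x,\alpha(x))\subseteq\mathcal S$ for all $x\in\mathcal S$. A \emph{local design} is a gain $K$ and a closed ellipsoid $\mathcal E$ centered at the origin such that, under $u=KZ(x)$:
(i) $\mathcal E$ is robustly invariant;
(ii) for $d\equiv0$ and every plant in $\mathcal C$, the origin is asymptotically stable and attracts $\mathcal E$.
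We denote by $r_0>0$ the largest radius with $\B(r_0)\subseteq\mathcal E$. \quad$\Box$
\end{definition}

When their conditions are met, the programs and estimates of \cite[Thms.~4, 6, 7, Props.~1, 2]{DRT} provide a local design. The next lemma, which is a standard perturbation result, shows that $r_0$ need not shrink with the noise.

\begin{lem}\label{lem:local}
Let Assumptions~\ref{ass:Z} and \ref{ass:data} hold and let $(\overline A,B)$ be stabilizable. There are $\eta_0,c_0>0$, depending only on $A$, $B$ and $Z$, such that the data determine a local design with $r_0\ge c_0$ whenever $\eta\le\eta_0$. \quad$\Box$
\end{lem}

\emph{Proof.} See Appendix~\ref{app:local}. \quad$\blacksquare$

Our task is to steer distant states into $\mathcal E$. The answer involves the numbers
\begin{equation}
\nu:=\lceil n/m\rceil\ge2,\qquad \kappa:=\frac1{p^\nu-1}.
\end{equation}

\section{Exact multi-step cancellation}\label{sec:exact}

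\subsection{The dynamics at infinity}

Let $f(x):=AZ(x)$ and let $f_p$ be the part of $f$ contributed by $Q_p$. We call
\begin{equation}\label{eq:lead}
x^+=f_p(x)+Bu
\end{equation}
the \emph{leading system}. For $\bu=(u_0,\ldots,u_{j-1})$, let $\Phi_j(x,\bu)$ be the state reached from $x$ in $j$ steps by $x^+=f(x)+Bu$. Let $\Phi_j^\infty$ be the corresponding map for \eqref{eq:lead}.

We use input sequences from the following spaces, and call them \emph{plans}. For $j<\nu$, let $\mathcal U_j:=\R^{jm}$. Let $\mathcal U_\nu$ consist of the sequences of length $\nu$ in which the last $\nu m-n$ entries of $u_0$ are zero. Then $\dim\mathcal U_\nu=n$, and deleting the first input of a plan gives another plan.

Two conditions on the leading system will be needed.
\begin{itemize}
\item[(C1)] $\Phi_\nu^\infty(0,\bu)\ne0$ for every nonzero $\bu\in\mathcal U_\nu$.
\item[(C2)] If the trajectory of \eqref{eq:lead} from $x\ne0$ under $\bu$ first reaches the origin at a time $j\le\nu-1$, then the Jacobian of $\Phi_j^\infty$ with respect to $(x,\bu)$ has rank $n$ at that point.
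\end{itemize}
The design uses only (C1). Condition (C2) enters in the converse results.

For $r>0$, define
\begin{align*}
\Lambda_r\bu&:=(r^{p}u_0,\,r^{p^2}u_1,\ldots,r^{p^j}u_{j-1}),\\
[\bu]&:=\max_i|u_i|^{1/p^{i+1}},\\
\Phi_j^r(x,\bu)&:=r^{-p^j}\Phi_j(rx,\Lambda_r\bu).
\end{align*}
Note that $[\Lambda_r\bu]=r[\bu]$. The map $\Phi^r_j$ is the composition of the steps $x\mapsto s^{-p}f(sx)+Bu_i$ with $s=r^{p^i}$. By Assumption~\ref{ass:Z}, $s^{-p}f(s\,\cdot)$ tends to $f_p$ in $C^1$ on bounded sets as $s\to\infty$. Therefore
\begin{equation}\label{eq:conv}
\Phi_j^r\to\Phi_j^\infty\quad\text{in $C^1$ as } r\to\infty,
\end{equation}
uniformly when $x$, $\bu$ and the plant range over bounded sets.

\begin{lem}\label{lem:plan}
Let Assumption~\ref{ass:Z} and (C1) hold. There are a bounded neighborhood $\mathcal O$ of $\Theta$ and a constant $c_1$ such that every plant in $\mathcal O$ has the following properties.

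(a) For all $x$, $1\le j\le\nu$ and $\bu\in\mathcal U_j$,
\begin{equation}\label{eq:proper}
[\bu]\le c_1\max\{1,\ |x|,\ |\Phi_j(x,\bu)|^{1/p^j}\}.
\end{equation}

(b) For every $x$ there is $\bu\in\mathcal U_\nu$ with $\Phi_\nu(x,\bu)=0$. \quad$\Box$
\end{lem}

\emph{Proof.} (a) Suppose that no $\mathcal O$ and $c_1$ work. Then, for some $j$, there are plants $\Theta_l\to\Theta$ and pairs $(x_l,\bu_l)$ that violate \eqref{eq:proper} with $c_1=l$. Put $r_l:=[\bu_l]$ and $\hat\bu_l:=\Lambda_{1/r_l}\bu_l$. Then $r_l\to\infty$, $x_l/r_l\to0$ and $[\hat\bu_l]=1$. Moreover $\Phi_j^{r_l}(x_l/r_l,\hat\bu_l)\to0$, where the map is that of $\Theta_l$. By \eqref{eq:conv}, a limit point $\hat\bu\ne0$ satisfies $\Phi_j^\infty(0,\hat\bu)=0$. Placing $\nu-j$ zero inputs before $\hat\bu$ contradicts (C1).

(b) Fix a plant in $\mathcal O$. Apply \eqref{eq:proper} to $(0,\Lambda_r\bu)$, divide by $r$ and let $r\to\infty$. This gives $[\bu]\le c_1|\Phi_\nu^\infty(0,\bu)|^{1/p^\nu}$. Hence $\Phi^\infty_\nu(0,\cdot)$ has no zero on the boundary of
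\[
\Omega:=\{\bu\in\mathcal U_\nu:\ [\bu]<1\},
\]
which is a bounded symmetric neighborhood of zero in an $n$-dimensional space. The map is odd, because $f_p$ is odd. By Borsuk's theorem \cite{deimling}, its Brouwer degree on $\Omega$ is odd, and thus nonzero.

For fixed $x$, the maps $\Phi_\nu^r(x/r,\cdot)$ converge to $\Phi^\infty_\nu(0,\cdot)$ uniformly on the closure of $\Omega$. For large $r$ they have the same degree, and so they have a zero $\hat\bu$. Take $\bu=\Lambda_r\hat\bu$. \quad$\blacksquare$

\subsection{Control design}

Let $\eta=0$, so that $\mathcal C=\{X_1H^\dagger\}$ and the maps $\Phi_j$ are determined by the data. Given a local design, put $\alpha(x):=KZ(x)$ on $\mathcal E$. For $x\notin\mathcal E$, let $j(x)$ be the smallest $j\in\{1,\ldots,\nu\}$ such that
\begin{equation}\label{eq:lawexact}
|\Phi_j(x,\bu)|\le r_0\quad\text{for some }\bu\in\mathcal U_j ,
\end{equation}
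and let $\alpha(x)$ be the first input of any such plan.

\begin{theorem}\label{thm:exact}
Let Assumptions~\ref{ass:Z} and \ref{ass:data} hold with $\eta=0$. Suppose that (C1) holds and that $(\overline A,B)$ is stabilizable. Then a local design exists, and for any local design the static feedback $u=\alpha(x)$ makes the origin globally asymptotically stable. Every trajectory enters $\mathcal E$ in at most $\nu$ steps. \quad$\Box$
\end{theorem}

\emph{Proof.} Lemma~\ref{lem:local} gives a local design, and $j(x)$ is well defined by Lemma~\ref{lem:plan}(b). If $j(x)=1$, then $x^+\in\mathcal E$. If $j(x)>1$ and $x^+\notin\mathcal E$, the rest of the chosen plan shows that $j(x^+)\le j(x)-1$. So $\mathcal E$ is reached within $\nu$ steps, and Definition~\ref{def:local} gives stability and convergence. By \eqref{eq:proper}, $\alpha$ is bounded on bounded sets, so trajectories that start in a bounded set are uniformly bounded. \quad$\blacksquare$

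One-step cancellation requires $f_p$ to take values in $\im B$, which fails for almost every plant. The hypotheses of Theorem~\ref{thm:exact}, in contrast, are almost always met.

\begin{theorem}\label{thm:generic}
Let Assumption~\ref{ass:Z} hold. For all $(A,B)$ outside the zero set of a nonzero polynomial, (C1) and (C2) hold and $(\overline A,B)$ is controllable. In particular, these properties hold on an open dense set of full Lebesgue measure. \quad$\Box$
\end{theorem}

\emph{Proof.} See Appendix~\ref{app:generic}. \quad$\blacksquare$

\textbf{Example 1.} Take the dictionary of all nonconstant monomials of degree at most three, and the plant
\begin{subequations}\label{eq:ex}
\begin{align}
x_1^+&=x_2+x_1^3+u,\\
x_2^+&=0.5x_1+0.2x_2^2+a(x_1^3+x_2^3),\label{eq:exb}
\end{align}
\end{subequations}
with $a>0$. Here $\nu=2$ and $\Phi_2^\infty(0,\bu)=(u_0^3+u_1,\,au_0^3)$, so (C1) holds. Condition (C2) holds because the gradient of $x_1^3+x_2^3$ vanishes only at the origin. The linear part is controllable.

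Let $y$ be the right-hand side of \eqref{eq:exb}, and let $v$ be the unique real root of
\[
av^3+0.5v+0.2y^2+ay^3=0 .
\]
The inputs $u_0=v-x_2-x_1^3$ and $u_1=-y-v^3$ steer $x$ to $(v,y)$ and then to the origin.

For $a=0$, \eqref{eq:ex} is \cite[Example 4]{DRT}. Condition (C1) then fails, but the plan still exists, with $v=-0.4y^2$. Its first input is the model-based global stabilizer of \cite[Sec.~VII-A]{DRT}, which the SDP of that paper is not guaranteed to find. \quad$\blacksquare$

\section{Robustness to noisy data and disturbances}\label{sec:noise}

A plan that starts at distance $r$ may pass through states of size $r^{p^{\nu-1}}$, and its last step then cancels terms of size $r^{p^\nu}$. The next lemma shows that the uncertainty leaves a fraction of order $\eta$ of these terms.

\begin{lem}\label{lem:error}
Let Assumption~\ref{ass:Z} and (C1) hold. There is $c_2$ with the following property. Let $0\le\eta\le1$, and let $\bu\in\mathcal U_\nu$ steer a plant $\Theta'\in\mathcal O$ from $x_0$ to the origin. Suppose that
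\[
x_{i+1}=\Theta_i\begin{bmatrix}u_i\\ Z(x_i)\end{bmatrix}+w_i,\qquad 0\le i<\nu,
\]
with $\|\Theta_i-\Theta'\|\le\eta$ and $|w_i|\le\eta$. Then
\begin{equation}\label{eq:error}
|x_\nu|\le c_2\,\eta\,\max\{1,|x_0|\}^{p^\nu}.\quad\Box
\end{equation}
\end{lem}

\emph{Proof.} Put $r:=\max\{1,|x_0|\}$ and let $x'_i$ be the trajectory of $\Theta'$. Assumption~\ref{ass:Z} gives $|Z(x)|\le c(1+|x|)^p$ and $\|\partial Z(x)\|\le c(1+|x|)^{p-1}$. By \eqref{eq:proper}, $|u_i|\le cr^{p^{i+1}}$, and hence $|x_i'|\le cr^{p^i}$ by induction.

We claim that $|x_i-x_i'|\le c\eta r^{p^i}$. This is clear for $i=0$. If it holds for $i$, then $|x_i|\le cr^{p^i}$ and
\begin{align*}
|x_{i+1}-x'_{i+1}|&\le c\,|Z(x_i)-Z(x_i')|+\eta\,(|u_i|+|Z(x_i)|+1)\\
&\le c\,r^{(p-1)p^i}\eta\,r^{p^i}+c\,\eta\,r^{p^{i+1}}\le c\,\eta\,r^{p^{i+1}}.
\end{align*}
The constant changes only $\nu$ times, and $x'_\nu=0$. \quad$\blacksquare$

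With noise, the state is brought to $\mathcal E$ in several rounds, each of which halves a bound on its norm. Let $M_j(x,\bu)$ be the maximum of $|x_j|$ over all sequences with $x_0=x$ and $x_{i+1}\in\mathcal F(x_i,u_i)$. Define
\begin{subequations}\label{eq:law}
\begin{align}
\ell(x):=\min_{k,\,j,\,\bu}\quad &k\nu+j\\
\text{subject to}\quad &M_j(x,\bu)\le2^kr_0,\quad \bu\in\mathcal U_j,
\end{align}
\end{subequations}
where $k\ge0$ and $1\le j\le\nu$ are integers. The problem is always feasible, and its minimum is attained because the cost is a positive integer.

Put $\alpha(x):=KZ(x)$ on $\mathcal E$. Elsewhere, let $\alpha(x)$ be the first input of any minimizing plan. This feedback uses only the data and the noise bounds. It reduces to \eqref{eq:lawexact} in the setting of Theorem~\ref{thm:exact}.

\begin{theorem}\label{thm:noise}
Let Assumptions~\ref{ass:Z} and \ref{ass:data} and (C1) hold. Take a local design, and suppose that $0<\eta\le\min\{1,r_0/c_2\}$. Put
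\begin{equation}
R:=\tfrac12(2c_2\eta)^{-\kappa}.
\end{equation}
Then there is a bounded set $\mathcal S\supseteq\mathcal E\cup\B(R)$ that is robustly invariant under $\alpha$. Every solution of $x^+\in\mathcal F(x,\alpha(x))$ that starts in $\mathcal S$ enters $\mathcal E$ within $\nu\max\{0,\lceil\log_2(R/r_0)\rceil\}$ steps and stays there. In particular, for $d\equiv0$ the set $\mathcal S$ lies in the ROA of every plant in $\mathcal C$. \quad$\Box$
\end{theorem}

\emph{Proof.} Write $r_k:=2^kr_0$, and let $\bar k$ be the smallest $k\ge0$ with $r_k\ge R$. If $\bar k=0$, take $\mathcal S=\mathcal E$. Otherwise $r_{\bar k}<2R$, so $c_2\eta\,r_k^{p^\nu-1}\le1/2$ for all $k\le\bar k$.

Let $1\le k\le\bar k$ and $|x|\le r_k$. Let $\bu$ be the plan given by Lemma~\ref{lem:plan}(b) for the true plant. Lemma~\ref{lem:error} with $\Theta'=\Theta$ yields
\[
M_\nu(x,\bu)\le\max\{c_2\eta,\ c_2\eta\,r_k^{p^\nu}\}\le\max\{r_0,r_k/2\}=r_{k-1}.
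\]
We have shown that
\begin{equation}\label{eq:level}
|x|\le r_k\ \Longrightarrow\ \ell(x)\le k\nu\qquad(1\le k\le\bar k).
\end{equation}

Now let $x\notin\mathcal E$ satisfy $\ell(x)\le\bar k\nu$, and let $(k,j,\bu)$ be the chosen minimizer. Then $k<\bar k$. Take any $x^+\in\mathcal F(x,\alpha(x))$. If $j\ge2$, the rest of $\bu$ is feasible at $x^+$ with the pair $(k,j-1)$. If $j=1$, then $|x^+|\le r_k$, so either $k=0$ and $x^+\in\mathcal E$, or \eqref{eq:level} applies. In all cases,
\begin{equation}\label{eq:decrease}
x^+\in\mathcal E\quad\text{or}\quad\ell(x^+)\le\ell(x)-1 .
\end{equation}

Let $\mathcal S$ be the set of states visited by solutions that start in $\mathcal E\cup\B(r_{\bar k})$. It is robustly invariant by construction. By \eqref{eq:level} and \eqref{eq:decrease}, these solutions enter $\mathcal E$ within $\bar k\nu$ steps, and they stay there by Definition~\ref{def:local}.

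Finally, $\Theta\in\mathcal C$, so every plan used satisfies $|\Phi_j(x,\bu)|\le r_{\bar k}$. Hence \eqref{eq:proper} bounds $|\alpha(x)|$ in terms of $|x|$ and $r_{\bar k}$. Since at most $\bar k\nu$ steps are taken outside $\mathcal E$, the set $\mathcal S$ is bounded. \quad$\blacksquare$

By Theorem~\ref{thm:generic} and Lemma~\ref{lem:local}, Theorem~\ref{thm:noise} applies to almost every plant once $\eta$ is small enough. Relation \eqref{eq:decrease} shows that $\ell$ serves as a nonquadratic Lyapunov function outside $\mathcal E$, common to all consistent plants.

\section{Limits on the certified region}\label{sec:limits}

\subsection{Optimality of the exponent}

The feedback of Section~\ref{sec:noise} lets the state grow and then cancels it all at once. One might hope to do better with gradual cancellation or a longer horizon. The obstacle is that every large ball, wherever it is centered, contains a state from which the growth cannot be avoided.

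\begin{lem}\label{lem:growth}
Let Assumption~\ref{ass:Z} hold with $Z$ polynomial, and let (C1) and (C2) hold. There is $c_3\ge1$ such that, for all $\rho\ge1$, every closed ball of radius $c_3\rho$ contains a point $x$ with
\begin{equation}\label{eq:growth}
|\Phi_{\nu-1}(x,\bu)|>\rho^{p^{\nu-1}}\quad\text{for all }\bu\in\R^{(\nu-1)m}.\quad\Box
\end{equation}
\end{lem}

\emph{Proof.} See Appendix~\ref{app:growth}. \quad$\blacksquare$

\begin{theorem}\label{thm:converse}
Under the hypotheses of Lemma~\ref{lem:growth}, there is $c_4$ with the following property. Suppose that $\mathcal C$ contains every $\Theta'$ with $\|\Theta'-\Theta\|\le\underline\varepsilon$, where $0<\underline\varepsilon\le1$. Then there is a state $x(0)\in\B(c_4\underline\varepsilon^{-\kappa})$ from which, under any causal controller, some sequence of plants in $\mathcal C$ produces an unbounded trajectory with $d\equiv0$.

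Consequently, no feedback has a bounded robustly invariant set that contains $\B(c_4\underline\varepsilon^{-\kappa})$. \quad$\Box$
\end{theorem}

\emph{Proof.} Put $\rho_0:=(2c_3n^{p/2}/\underline\varepsilon)^\kappa\ge1$ and $\rho_k:=2^k\rho_0$, and define $c_4:=c_3(2c_3n^{p/2})^\kappa$. Choose $x(0)\in\B(c_3\rho_0)$ satisfying \eqref{eq:growth} with $\rho=\rho_0$.

Suppose that $x(k\nu)$ satisfies \eqref{eq:growth} with $\rho=\rho_k$. Use the true plant for the next $\nu-1$ steps. Whatever the inputs, the resulting state $x$ has $|x|>\rho_k^{p^{\nu-1}}$. Let $u$ be the next input and let $\zeta:=(u,Z(x))$. Since $Z$ contains the $p$th power of each coordinate, $|\zeta|\ge n^{-p/2}|x|^p$.

For $|w|\le\underline\varepsilon|\zeta|$, the plant $\Theta+w\zeta^\top/|\zeta|^2$ belongs to $\mathcal C$ and produces the successor $\Theta\zeta+w$. These successors fill a ball of radius
\[
\underline\varepsilon|\zeta|\ge\underline\varepsilon\,n^{-p/2}\rho_k^{p^\nu}\ge2c_3\rho_k=c_3\rho_{k+1}.
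\]
By Lemma~\ref{lem:growth}, one of them satisfies \eqref{eq:growth} with $\rho=\rho_{k+1}$, and we take it as $x((k+1)\nu)$. The trajectory built in this way is unbounded. Under a static feedback, it cannot leave a robustly invariant set that contains $x(0)$, which proves the last claim. \quad$\blacksquare$

Let $R^\star$ be the supremum of the radii $r$ for which $\B(r)$ lies in a bounded set that is robustly invariant under some feedback. Theorems~\ref{thm:noise} and \ref{thm:converse} determine its order.

\begin{corollary}\label{cor:sharp}
Let Assumption~\ref{ass:Z} hold with $Z$ polynomial, and fix $0<\underline\sigma\le\overline\sigma$. For almost every plant there are $\delta_0,\underline c,\overline c>0$, which also depend on $\underline\sigma$ and $\overline\sigma$, with the following property. Let $0<\delta\le\delta_0$, $E=I$ and $\Delta=\delta\sqrt T I$. Suppose that $\|D_0\|\le\delta\sqrt T/2$ and $\underline\sigma^2I\preceq HH^\top/T\preceq\overline\sigma^2I$. Then
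\begin{equation}
\underline c\,\delta^{-1/(p^\nu-1)}\le R^\star\le\overline c\,\delta^{-1/(p^\nu-1)},
\end{equation}
and the feedback \eqref{eq:law}, with the local design of Lemma~\ref{lem:local}, attains the lower bound. \quad$\Box$
\end{corollary}

\emph{Proof.} Take a plant as in Theorem~\ref{thm:generic}. We have $\eta\le(1+2/\underline\sigma)\delta$, so Lemma~\ref{lem:local} and Theorem~\ref{thm:noise} give the lower bound. If $\|\Theta'-\Theta\|\le\delta/(2\overline\sigma)$, then $\|X_1-\Theta'H\|\le\delta\sqrt T$, so $\Theta'\in\mathcal C$. Theorem~\ref{thm:converse} gives the upper bound. \quad$\blacksquare$

\subsection{Convex invariant sets}

The sets certified in \cite[Props.~1, 2, Thm.~7]{DRT} are ellipsoids. The next result shows that no tuning of those programs, and no other convex invariant set, can reproduce Theorem~\ref{thm:noise}.

From here on, $\pi$ denotes a matrix with orthonormal rows and kernel $\im B$, and $\varphi:=\pi f_p$.

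\begin{proposition}\label{prop:convex}
Let Assumption~\ref{ass:Z} hold with $Z$ polynomial, and let (C2) hold. There is $c_5$ with the following property. If $\mathcal S\supseteq\B(r)$ is bounded and convex, and for each $x\in\mathcal S$ there is $u$ with $f(x)+Bu\in\mathcal S$, then $r\le c_5$. \quad$\Box$
\end{proposition}

\emph{Proof.} Let $s:=\sup_{x\in\mathcal S}|x|\ge r>0$. Then $|\pi f|\le s$ on $\mathcal S$. We use twice that all norms on polynomials of degree at most $p$ are equivalent.

For $x\in\mathcal S$, the polynomial $t\mapsto\pi f(tx)$ is bounded by $s$ on $[0,1]$. Its coefficient of $t^p$ is $\varphi(x)$, so $|\varphi|\le cs$ on $\mathcal S$. Next take $x\in\mathcal S$ with $|x|\ge s/2$. By convexity $x/2+\B(r/2)\subseteq\mathcal S$, and therefore $r\|\partial\varphi(x/2)\|\le cs$.

The Jacobian $\partial\varphi$ does not vanish on the unit sphere. Where $\varphi\ne0$ this follows from Euler's identity, and where $\varphi=0$ it follows from (C2) with $j=1$. By homogeneity, $\|\partial\varphi(x/2)\|\ge s^{p-1}/c$. Hence $r^{p-1}\le rs^{p-2}\le c$. \quad$\blacksquare$

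\textbf{Example 2.} For the plant \eqref{eq:ex} with $a>0$ we have $\kappa=1/8$. With data as in Corollary~\ref{cor:sharp}, $R^\star$ is of order $\delta^{-1/8}$. The largest ball inside an invariant ellipsoid stays bounded as $\delta\to0$. \quad$\blacksquare$

\section{Discussion}\label{sec:disc}

\subsection{Odd degree and genericity}

For even $p$, global stabilization fails on a nonempty open set of plants. To see this, take $B$ of rank $m$, a unit row vector $w$ with $wB=0$, and $f_p$ with $wf_p(x)=|x|^p$. Every nearby plant has a unit row vector $w'$ that annihilates its input matrix and for which the leading form satisfies $w'f_p(x)\ge|x|^p/2$. For such a plant $|x^+|\ge|w'f(x)|\ge2|x|$ at all large $x$, whatever the input. Thus the parity assumption cannot be dropped from a statement about almost every plant.

Genericity refers to all coefficient matrices for the given dictionary. A sparse plant may be exceptional, as is \eqref{eq:ex} with $a=0$. For a particular plant one should check (C1), which involves only $B$ and the terms of top degree.

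\subsection{Computation}

Unlike the programs of \cite{DRT}, problem \eqref{eq:law} is not convex, and the resulting feedback need not be continuous. We make no claim of polynomial complexity.

The inner maximization can be avoided if the controller stores a plan. Whenever the state is outside $\mathcal E$ and no plan is running, solve the $n$ equations $\Phi_\nu(x,\bu)=0$ for the model $\hat\Theta$, and apply the $\nu$ inputs found. Suppose that $\varepsilon$ is small enough for $\hat\Theta\in\mathcal O$. A solution then exists by Lemma~\ref{lem:plan}(b). Under the hypotheses of Theorem~\ref{thm:noise}, Lemma~\ref{lem:error} with $\Theta'=\hat\Theta$ shows that any solution takes a state in $\B(r_k)$ into $\B(r_{k-1})$, for $1\le k\le\bar k$. This controller therefore brings the same ball $\B(R)$ into $\mathcal E$.

\subsection{Scope of the converse}

Theorem~\ref{thm:converse} lets the plant vary within $\mathcal C$ from step to step. It therefore bounds every guarantee based on a single bounded invariant set for all consistent plants, such as a bounded sublevel set of a common Lyapunov function. Both \cite{DRT} and Theorem~\ref{thm:noise} give guarantees of this kind. The theorem does not bound the ROA of one fixed plant, and it does not cover adaptive controllers that exploit the constancy of $\Theta$.

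\section{Conclusions}

For dictionaries that contain all monomials of an odd top degree $p\ge3$, cancellation over $\nu=\lceil n/m\rceil$ steps makes the local guarantee of \cite{DRT} global for almost every plant, given noise-free data of full row rank. With a small uncertainty level $\eta$, it certifies a radius of order $\eta^{-1/(p^\nu-1)}$. For polynomial dictionaries and uncertainty in all coefficients, this order is optimal among bounded robustly invariant sets. Open questions include the exponent for sparse plants, the description of the globally stabilizable plants of even degree, and classes for which a plan can be computed efficiently.

\appendix

We use the following facts about semialgebraic sets \cite{BCR}. Projections preserve semialgebraicity and do not increase dimension. If every nonempty fiber of a projection has dimension at most (at least) $e$, then the dimension of the set is at most (at least) $e$ plus that of its image. A semialgebraic subset of $\R^N$ is Lebesgue null if and only if its dimension is less than $N$, and in that case it lies in the zero set of a nonzero polynomial.

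\subsection{Proof of Lemma \ref{lem:local}}\label{app:local}

For small $\varepsilon$, the linear part of $\hat\Theta$ is stabilizable. Let $P\succeq I$ and $\overline K$ be its Riccati matrix and optimal gain for identity weights, and let $\hat M$ be the resulting closed-loop matrix. These depend continuously on $\hat\Theta$ \cite{LR}, so they are bounded for small $\varepsilon$.

Put $K:=[\overline K\;\;0]$ and $V(x):=x^\top Px$. Then $V(\hat Mx)\le V(x)-|x|^2$. For a plant in $\mathcal C$ and $d=0$, the successor of $x$ differs from $\hat Mx$ by at most $c\varepsilon|x|+c|Q(x)|$, and $Q(x)=o(|x|)$. Hence there is $\gamma_0\in(0,1]$, independent of the data, such that for small $\varepsilon$
\begin{equation}\label{eq:localdec}
V(x^+)\le V(x)-|x|^2/2
\end{equation}
on $\{V\le\gamma_0\}$ for all plants in $\mathcal C$.

Let $\gamma\in[\gamma_0,1]$ be the largest level not exceeding one on which \eqref{eq:localdec} holds for all these plants. It is determined by the data. The ellipsoid $\mathcal E:=\{V\le\gamma\}$ satisfies Definition~\ref{def:local}(ii), and $r_0^2\ge\gamma_0/\|P\|$. For $d=0$ it is mapped into $\{V\le(1-\frac1{2\|P\|})\gamma\}$. The distance from this set to the complement of $\mathcal E$ is bounded below independently of the data. So $\mathcal E$ is robustly invariant when $\|E\|\delta$ is small. \quad$\blacksquare$

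\subsection{Proof of Theorem \ref{thm:generic}}\label{app:generic}

The set of plants that violate one of the conclusions is semialgebraic, so it suffices to show that it is null. Almost every pair $(\overline A,B)$ is controllable and has $\rank B=m$. Fix $B$ of rank $m$. The map $f_p\mapsto\varphi$ is linear and onto the space $\mathcal H$ of $(n-m)$-tuples of forms of degree $p$. By Fubini's theorem, it is enough to prove that (C1) and (C2) hold whenever $\varphi$ avoids a null subset of $\mathcal H$.

A \emph{null chain} of length $j$ is a tuple $(x_0,\ldots,x_{j-1})$ of nonzero vectors such that, with $x_j:=0$,
\begin{equation}\label{eq:chain}
\varphi(x_i)=\pi x_{i+1},\qquad 0\le i<j .
\end{equation}
Null chains are the trajectories of \eqref{eq:lead} that first reach the origin at time $j$. Call a tuple \emph{free} if the vectors $Q_p(x_i)$ are linearly independent. The values of $\varphi$ on a free tuple can be assigned arbitrarily. We will also use
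\begin{equation}\label{eq:count}
(\nu-1)m\le n-1 .
\end{equation}

\emph{Step 1: a dimension count.} Let $\mathcal V\subseteq(\R^n)^j$ be semialgebraic, of codimension at least $jm$, and invariant under positive scaling of each vector. We claim that, for almost every $\varphi$, no free null chain lies in $\mathcal V$.

Consider the set of pairs formed by a map $\varphi$ and a free null chain in $\mathcal V$. For a fixed free tuple, \eqref{eq:chain} imposes $j(n-m)$ independent affine conditions on $\varphi$. The set of pairs thus has dimension at most
\[
(jn-jm)+\dim\mathcal H-j(n-m)=\dim\mathcal H .
\]
Its nonempty fibers over $\mathcal H$ have dimension at least one, because they are invariant under $x_i\mapsto s^{p^i}x_i$ for $s>0$. Its projection to $\mathcal H$ therefore has dimension less than $\dim\mathcal H$.

\emph{Step 2: for almost every $\varphi$, all null chains of length $j\le\nu-1$ are free.} This is clear for $j=1$. Let $2\le j\le\nu-1$, assume the claim for $j-1$, and suppose that $(x_0,\ldots,x_{j-1})$ is a null chain that is not free. Its tail $(x_1,\ldots,x_{j-1})$ is a free null chain.

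Choose a minimal index set $I$ for which the vectors $Q_p(x_i)$, $i\in I$, are dependent. Then $0\in I$, and there are nonzero numbers $\beta_i$ such that
\begin{equation}\label{eq:circuit}
\sum_{i\in I}\beta_ih(x_i)=0\quad\text{for all forms $h$ of degree $p$.}
\end{equation}
Let $k:=|I|$, and let $e$ be the rank of the matrix $X$ with columns $x_i$, $i\in I$.

Suppose first that $e=1$. Then $x_0=sx_i$ for some $i\ge1$, and \eqref{eq:chain} gives $\pi x_1=s^p\pi x_{i+1}$. So the tail lies in the set $\{\pi x_1\in\R\,\pi x_{i+1}\}$. This set has codimension at least $n-m-1$, which is at least $(j-1)m$ by \eqref{eq:count}.

Suppose now that $e\ge2$. By minimality, no two columns of $X$ are parallel. If $k\le p+1$, a product of $p$ linear forms vanishes at all columns but one, contradicting \eqref{eq:circuit}. Hence $k\ge p+2\ge5$. Next choose a linear form $g$ that vanishes at no column, and apply \eqref{eq:circuit} to $g^{p-2}$ times each quadratic monomial. This gives
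\[
X\operatorname{diag}\big(\beta_ig(x_i)^{p-2}\big)X^\top=0 ,
\]
so $k\ge2e$ by Sylvester's rank inequality. Together, the two bounds give $k\ge e+3$.

The $k-1$ tail vectors indexed by $I\setminus\{0\}$ have rank at most $e$. Since $k\le n-1$, this condition has codimension
\[
(k-1-e)(n-e)\ge2(n-e)\ge2n-k>n>(j-1)m .
\]

In both cases the tail lies in one of finitely many sets to which Step 1 applies. For almost every $\varphi$ this cannot happen, which completes the induction.

\emph{Step 3: condition (C1).} Suppose that $\Phi^\infty_\nu(0,\bu)=0$ for a nonzero $\bu\in\mathcal U_\nu$, and let $u_i$ be its first nonzero input. The trajectory from $Bu_i\ne0$ to its first return to the origin is a null chain of some length $j$ with $1\le j\le\nu-1-i$.

If $j\le\nu-2$, the first vector of this chain lies in $\im B$, whose codimension $n-m$ exceeds $jm$. If $j=\nu-1$, then $i=0$. By the definition of $\mathcal U_\nu$, the first vector then lies in a fixed subspace of dimension $n-(\nu-1)m$, whose codimension is $jm$. Steps 1 and 2 exclude both cases for almost every $\varphi$.

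\emph{Step 4: condition (C2).} Fix $j\le\nu-1$. On the open set of free tuples, the map
\[
(\varphi,x_0,\ldots,x_{j-1})\mapsto\big(\varphi(x_i)-\pi x_{i+1}\big)_{i=0}^{j-1}
\]
is a submersion, because its derivative in $\varphi$ is onto. By the parametric transversality theorem \cite{GP}, for almost every fixed $\varphi$ zero is a regular value of the resulting map of $(x_0,\ldots,x_{j-1})$. By Step 2 this covers every null chain.

At a null chain, for any $z\in\R^n$, we can thus find $\xi_0,\ldots,\xi_{j-1}$ such that $\partial\varphi(x_i)\xi_i=\pi\xi_{i+1}$ for all $i<j$, with $\xi_j:=z$. Since $\ker\pi=\im B$, there are $v_i$ with $\xi_{i+1}=\partial f_p(x_i)\xi_i+Bv_i$. Hence $z$ is in the range of $\partial\Phi_j^\infty$. \quad$\blacksquare$

\subsection{Proof of Lemma \ref{lem:growth}}\label{app:growth}

Define $\mathcal N_0:=\{0\}$. For $1\le j\le\nu-1$, let $\mathcal N_j$ consist of the origin and of all $x$ for which there are $i\in\{1,\ldots,j\}$ and $\bu\in\R^{im}$ with
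\[
\Phi_i(x,\bu)\in\mathcal N_{j-i},\qquad\rank\partial\Phi_i(x,\bu)=n .
\]
These sets are semialgebraic. Where its Jacobian has rank $n$, the map $\Phi_i$ has fibers of dimension $im$. By induction, $\dim\mathcal N_j\le jm$. In particular $\dim\mathcal N_{\nu-1}<n$.

\emph{Step 1: states that avoid growth are close to $\mathcal N_j$.} We prove by induction on $j\le\nu-1$ that there is $C_j$ such that, for all $\rho\ge1$, $x$ and $\bu$,
\begin{equation}\label{eq:dist}
|\Phi_j(x,\bu)|\le\rho^{p^j}\ \Longrightarrow\ \dist(x,\mathcal N_j)<C_j\rho .
\end{equation}
For $j=0$, where $\Phi_0(x)=x$, take $C_0=2$.

Suppose that the claim holds below $j$ and fails for $j$. Then there are $(x_l,\bu_l,\rho_l)$ that satisfy the premise of \eqref{eq:dist} and have $\dist(x_l,\mathcal N_j)/\rho_l\to\infty$. Put $r_l:=|x_l|$. Since $0\in\mathcal N_j$, we have $r_l/\rho_l\to\infty$. By \eqref{eq:proper}, $[\bu_l]\le c_1r_l$ for large $l$. Along a subsequence,
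\[
(x_l/r_l,\ \Lambda_{1/r_l}\bu_l)\to(\hat x,\hat\bu),\qquad|\hat x|=1,
\]
and \eqref{eq:conv} gives $\Phi_j^\infty(\hat x,\hat\bu)=0$.

Let $i\in\{1,\ldots,j\}$ be the first time at which this trajectory of \eqref{eq:lead} vanishes. Let $\omega_l\to\omega$ be the rescaled pairs above, truncated to their first $i$ inputs, and put $\Psi_l:=\Phi_i^{r_l}$. By (C2), $\partial\Phi_i^\infty(\omega)$ has a right inverse $J$. By \eqref{eq:conv}, there is $a>0$ such that, for large $l$,
\begin{equation}\label{eq:contr}
\|I-\partial\Psi_l(\omega_l+Jy)J\|\le1/2\quad\text{whenever }|y|\le2a .
\end{equation}
For $|v|\le a$, the map $y\mapsto y+v+\Psi_l(\omega_l)-\Psi_l(\omega_l+Jy)$ is therefore a contraction of $\B(2|v|)$ into itself. Its fixed point satisfies
\begin{equation}\label{eq:solve}
\Psi_l(\omega_l+Jy)=\Psi_l(\omega_l)+v,\qquad|y|\le2|v|,
\end{equation}
and $\partial\Psi_l$ has rank $n$ at $\omega_l+Jy$ by \eqref{eq:contr}.

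Let $z_l:=r_l^{p^i}\Psi_l(\omega_l)$ be the state at time $i$ of the original trajectory. After $j-i$ further steps, this trajectory has norm at most $(\rho_l^{p^i})^{p^{j-i}}$. By the induction hypothesis there is $z'_l\in\mathcal N_{j-i}$ with $|z_l'-z_l|<C_{j-i}\rho_l^{p^i}$. Put $v_l:=r_l^{-p^i}(z'_l-z_l)$. For large $l$,
\[
|v_l|\le C_{j-i}(\rho_l/r_l)^{p^i}\le C_{j-i}\,\rho_l/r_l\le a .
\]
Apply \eqref{eq:solve} with $v=v_l$ and undo the scaling. We obtain a state $x'_l$ that is steered to $z_l'$ in $i$ steps, with a Jacobian of rank $n$. Thus $x'_l\in\mathcal N_j$, and
\[
|x_l'-x_l|\le2\|J\|\,r_l|v_l|\le2\|J\|C_{j-i}\,\rho_l .
\]
This contradicts the choice of the sequence and proves \eqref{eq:dist}.

\emph{Step 2: every ball contains a point far from $\mathcal N_{\nu-1}$.} This set lies in the zero set of a nonzero polynomial $h$. By equivalence of norms, there is $L\ge1$ such that
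\[
\max_{\B(2)}\|\partial g\|\le L\max_{\B(1)}|g|
\]
for all polynomials $g$ with $\deg g\le\deg h$.

Given a ball with center $x_c$ and radius $s$, put $g(\xi):=h(x_c+s\xi)$, and let $\xi^\star$ maximize $|g|$ on $\B(1)$. Then $g$ has no zero at distance less than $1/L$ from $\xi^\star$. So $x:=x_c+s\xi^\star$ satisfies $\dist(x,\mathcal N_{\nu-1})\ge s/L$. Take $c_3:=\max\{1,LC_{\nu-1}\}$ and $s=c_3\rho$. Then \eqref{eq:dist} with $j=\nu-1$ gives \eqref{eq:growth}. \quad$\blacksquare$

\begin{thebibliography}{99}

\bibitem{formulas} C. De Persis and P. Tesi, ``Formulas for data-driven control: Stabilization, optimality and robustness,'' arXiv:1903.06842, 2019.

\bibitem{slemma} H. J. van Waarde, M. K. Camlibel, and M. Mesbahi, ``From noisy data to feedback controllers: Non-conservative design via a matrix S-lemma,'' arXiv:2006.00870, 2020.

\bibitem{DRT} C. De Persis, M. Rotulo, and P. Tesi, ``Learning controllers from data via approximate nonlinearity cancellation,'' arXiv:2201.10232, 2022. Statement numbers refer to this version.

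\bibitem{survey} T. Martin, T. B. Sch\"on, and F. Allg\"ower, ``Guarantees for data-driven control of nonlinear systems using semidefinite programming: A survey,'' arXiv:2306.16042, 2023.

\bibitem{meta} N. Monshizadeh, C. De Persis, and P. Tesi, ``Meta results on data-driven control of nonlinear systems,'' arXiv:2405.10064, 2024.

\bibitem{poly} M. Guo, C. De Persis, and P. Tesi, ``Data-driven stabilization of nonlinear polynomial systems with noisy data,'' arXiv:2011.07833, 2020.

\bibitem{contraction} Z. Hu, C. De Persis, and P. Tesi, ``Enforcing contraction via data,'' arXiv:2401.07819, 2024.

\bibitem{FL} C. De Persis, D. Gadginmath, F. Pasqualetti, and P. Tesi, ``Feedback linearization through the lens of data,'' arXiv:2308.11229, 2023.

\bibitem{mpc} Y. Wei, W. Liu, Y. Xie, F. Allg\"ower, J. Sun, and G. Wang, ``Data-driven robust MPC for unknown nonlinear systems via set-membership learning,'' arXiv:2606.24316, 2026.

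\bibitem{neural} Z. Hu, Z.-W. Liu, and C. Wang, ``Learning neural controllers for nonlinear systems from data,'' arXiv:2608.29303, 2026.

\bibitem{guo97} L. Guo, ``On critical stability of discrete-time adaptive nonlinear control,'' \emph{IEEE Trans. Autom. Control}, vol.~42, 1997.

\bibitem{LXG} C. Li, L.-L. Xie, and L. Guo, ``A polynomial criterion for adaptive stabilizability of discrete-time nonlinear systems,'' \emph{Commun. Inf. Syst.}, vol.~6, no.~4, pp.~273--298, 2006.

\bibitem{liu26} Z. Liu, ``A polynomial criterion for adaptive stabilization of discrete-time stochastic nonlinear systems with an unknown input gain,'' arXiv:2610.26665, 2026.

\bibitem{JK} V. Jurdjevic and I. Kupka, ``Polynomial control systems,'' \emph{Math. Ann.}, vol.~272, 1985.

\bibitem{NM} D. Ne\v si\'c and I. M. Y. Mareels, ``Dead beat controllability of polynomial systems: Symbolic computation approaches,'' \emph{IEEE Trans. Autom. Control}, vol.~43, 1998.

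\bibitem{nesic} D. Ne\v si\'c, ``Dead-beat control for polynomial systems,'' Ph.D. dissertation, Australian National University, 1996.

\bibitem{APA} V. Andrieu, L. Praly, and A. Astolfi, ``Homogeneous approximation, recursive observer design, and output feedback,'' \emph{SIAM J. Control Optim.}, vol.~47, 2008.

\bibitem{BR} D. P. Bertsekas and I. B. Rhodes, ``On the minimax reachability of target sets and target tubes,'' \emph{Automatica}, vol.~7, 1971.

\bibitem{MM} H. Michalska and D. Q. Mayne, ``Robust receding horizon control of constrained nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~38, 1993.

\bibitem{deimling} K. Deimling, \emph{Nonlinear Functional Analysis}. Springer, 1985.

\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{LR} P. Lancaster and L. Rodman, \emph{Algebraic Riccati Equations}. Oxford University Press, 1995.

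\bibitem{GP} V. Guillemin and A. Pollack, \emph{Differential Topology}. Prentice-Hall, 1974.

\end{thebibliography}

\end{document}
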